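# The Complete Expressivity Order of Sparsity-aware Weisfeiler–Leman Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(k,s)$-LWL of Morris, Rattan, Kiefer, and Ravanbakhsh refines the colors of those $k$-tuples of nodes that induce at most $s$ connected components. It was known to gain power with $k$ when $s=1$, and when $s$ grows from $1$ to $2$ or from $2$ to $k$. We determine all relations among these algorithms and the classical $m$-WL. A set of them is exactly the set that fails on some non-isomorphic pair if and only if it is finite and downward closed in a product order. The pair can always be chosen connected, unlabeled, and of maximum degree at most eight. In particular, the hierarchy is strict in both parameters, and neither parameter can compensate for the other. On graphs of maximum degree four, every step remains strict, but the $(k,s)$-LWL can be simulated in a dimension that is a constant fraction below $k$, for fixed $s$ and large $k$. No such saving is possible at degree five.

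## 1 Introduction

Message-passing graph neural networks (GNNs) separate no more graphs than the $1$-dimensional Weisfeiler–Leman algorithm (Morris et al., 2019; Xu et al., 2019). Architectures modeled on the $m$-dimensional algorithm ($m$-WL) are stronger, but they store $n^m$ features for an $n$-node graph. Morris et al. (2022) proposed to keep only the $k$-tuples that induce at most $s$ components. On graphs of bounded degree, this leaves $O(n^s)$ tuples for fixed $k$. The resulting algorithm is the $(k,s)$-LWL, and its neural version is the $(k,s)$-SpeqNet.

Write $A\sqsubseteq A'$ if $A$ distinguishes every pair of graphs that $A'$ distinguishes, and $A\sqsubset A'$ if in addition the converse fails. The main theoretical results of Morris et al. (2022) are

$$(k+1,1)\text{-LWL}\sqsubset(k,1)\text{-LWL},\qquad (k,2)\text{-LWL}\sqsubset(k,1)\text{-LWL},\qquad (k,k)\text{-LWL}\sqsubset(k,2)\text{-LWL},$$

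for $k\ge1$, $k\ge2$, and $k\ge3$, respectively. They leave open whether increasing $k$ helps for fixed $s\ge2$, and whether every increase of $s$ helps. They also leave open whether a large $k$ can replace a large $s$, which would lower the exponent of the running time.

**Present work.** We answer these questions by classifying which subsets of the algorithms can fail on a single pair of graphs (Theorem 1). It follows that Figure 1 shows all containments, including those with the $m$-WL. Since the $(k,s)$-LWL is meant for sparse graphs, we prove the classification with maximum degree eight, independently of $k$ and $s$. We also show that every step in $k$ or $s$ is strict already at degree four (Theorem 3), whereas the full classification needs degree at least five (Theorem 4).

```
(1,1) → (2,1) → (3,1) → (4,1) → ...
          ↓       ↓       ↓
        (2,2) → (3,2) → (4,2) → ...
          ↓       ↓       ↓
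        3-WL  → (3,3) → (4,3) → ...
                  ↓       ↓
                4-WL  → (4,4) → ...
```

*Figure 1: The entry $(k,s)$ is the $(k,s)$-LWL. Each arrow is a strict increase in power. Algorithms not joined by a directed path are incomparable.*

### 1.1 Related work

**Sparse higher-order architectures.** The $(k,k)$-LWL is the $\delta$-$k$-LWL of Morris et al. (2020), who gave graphs that it distinguishes and the $k$-WL does not. Zhao et al. (2022) independently bounded the number of components in a set-based algorithm and proved monotonicity in both parameters. Zhang et al. (2023) compared local and global aggregation on pairs of nodes. Zhang et al. (2024) characterized the case $s=k$ by homomorphism counts and compared it with the folklore hierarchy. Zhou and Zhang (2024) treat folklore algorithms on restricted sets of tuples, in a framework that leaves out the $\delta$-$k$-LWL. We know of no earlier proof that the $(k,s)$-LWL hierarchy is strict for general $s$.

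**Theory.** Our graphs extend the construction of Cai et al. (1992), in the form used by Fürer (2001) and Roberson (2022). Lemma 6 is Roberson's counting argument. Havens are due to Seymour and Thomas (1993), and their use for moving a parity defect follows Dawar and Richerby (2007) and Neuen (2024). Keeping components apart by long paths, and using cycles for $s=1$, are ideas of Morris et al. (2022). The new ingredients are the gadgets of Lemmas 9 and 10 and the compression argument for degree four.

## 2 Preliminaries

**Graphs.** Graphs are finite, simple, and unlabeled. We write $[k]=\{1,\dots,k\}$, $\delta(v)$ for the neighborhood of $v$, and $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$.

A *$(k,s)$-set* is a possibly empty set of at most $k$ nodes that induces at most $s$ components. A $k$-tuple $\mathbf v$ is a *$(k,s)$-tuple* if its set of entries, $\operatorname{set}(\mathbf v)$, is a $(k,s)$-set. These tuples form the set $V(G)^k_s$. Homomorphisms map $(k,s)$-tuples to $(k,s)$-tuples. The *atomic type* of a tuple records which entries are equal and which are adjacent. The tuple $\phi_j(\mathbf v,x)$ is $\mathbf v$ with its $j$th entry replaced by $x$.

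### 2.1 Node-refinement algorithms

Let $1\le s\le k$. For $\mathbf v\in V(G)^k_s$, put

$$N_j(\mathbf v)=\{\phi_j(\mathbf v,x)\mid x\in\delta(v_j)\}\cap V(G)^k_s .$$

The $(k,s)$-LWL first colors each $(k,s)$-tuple by its atomic type. In each round, it appends to the color of $\mathbf v$ the $k$ multisets of colors of $N_1(\mathbf v),\dots,N_k(\mathbf v)$. The $(k,s)$-LWL$^+$ also pairs each color in the $j$th multiset with the number of $(k,s)$-tuples $\phi_j(\mathbf v,x)$, $x\in V(G)$, of that color.

The (oblivious) $m$-WL colors all $m$-tuples in the same way, but its $j$th multiset ranges over all $\phi_j(\mathbf v,x)$ with $x\in V(G)$. The $2$-WL has the same power as the $(1,1)$-LWL.

We run an algorithm on two graphs in parallel, with common color names. It *distinguishes* them if their color histograms differ in some round. Induction on the rounds gives the following criterion.

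**Observation 1.** Let $Z\subseteq V(G)^k_s\times V(H)^k_s$ relate only tuples of equal atomic type. Suppose that $Z$ contains a bijection $V(G)^k_s\to V(H)^k_s$ and, for all $(\mathbf v,\mathbf w)\in Z$ and $j\in[k]$, a bijection $N_j(\mathbf v)\to N_j(\mathbf w)$. Then the $(k,s)$-LWL does not distinguish $G$ and $H$.

An *$m$-system* from $G$ to $H$ is a nonempty family of partial isomorphisms, each defined on at most $m$ nodes, with two properties. It is closed under restriction. For each member $f$ defined on fewer than $m$ nodes, there is a bijection $g\colon V(G)\to V(H)$ such that $f\cup\{x\mapsto g(x)\}$ is a member for every $x$. We use two known results, both for $m\ge2$.

**Fact A** (Cai et al., 1992; Hella, 1996; see Grohe, 2021). The $m$-WL fails to distinguish $G$ and $H$ if and only if there is an $m$-system from $G$ to $H$.

**Fact B** (Dvořák, 2010; Dell et al., 2018). The $m$-WL fails to distinguish $G$ and $H$ if and only if $\hom(F,G)=\hom(F,H)$ for all connected $F$ of treewidth less than $m$.

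## 3 The $(k,s)$-LWL hierarchy

Give the $(k,s)$-LWL the *index* $(k,s)$, and give the $m$-WL, for $m\ge3$, the index $(m-1,m)$. We identify the algorithms with their indices, which form the set

$$\mathcal A=\{(k,s)\mid k\ge1,\ 1\le s\le k+1\}\setminus\{(1,2)\}.$$

We order $\mathcal A$ componentwise. The *failure set* of two graphs consists of the algorithms in $\mathcal A$ that do not distinguish them.

### 3.1 Expressivity

Our main result describes all failure sets.

**Theorem 1.** A set $D\subseteq\mathcal A$ is the failure set of two non-isomorphic graphs if and only if it is finite and downward closed. If all $(k,s)\in D$ satisfy $k<L$, the graphs can be chosen connected, with maximum degree at most $8$ and $O(L^4)$ nodes. On these graphs, each $(k,s)$-LWL$^+$ fails exactly when the $(k,s)$-LWL does.

Taking for $D$ all indices at or below a given one yields every pairwise comparison.

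**Corollary 2.** Let $s\le k$, $s'\le k'$, and $m\ge3$. The following hold on all graphs, and also on connected graphs of maximum degree at most $8$.

1. $(k,s)\text{-LWL}\sqsubseteq(k',s')\text{-LWL}$ if and only if $k\ge k'$ and $s\ge s'$.
2. $(k,s)\text{-LWL}\sqsubseteq m\text{-WL}$ if and only if $s\ge m$.
3. $m\text{-WL}\sqsubseteq(k,s)\text{-LWL}$ if and only if $m>k$.

Single steps can be witnessed at a smaller degree.

**Theorem 3.** For all $s\le k$, we have $(k+1,s)\text{-LWL}\sqsubset(k,s)\text{-LWL}$ on connected graphs of maximum degree at most $4$. For all $s<k$, we have $(k,s+1)\text{-LWL}\sqsubset(k,s)\text{-LWL}$ on connected graphs of maximum degree at most $3$.

At degree four, however, new containments appear.

**Theorem 4.**

1. If $m\ge k-\frac{k-8s}{161}+9$, then $m\text{-WL}\sqsubseteq(k,s)\text{-LWL}$ on graphs of maximum degree at most $4$.
2. For every $k\ge3$, there are connected graphs of maximum degree at most $5$ that the $(k+8,1)$-LWL distinguishes and the $k$-WL does not.

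Thus, for $k\ge8s+1610$, the $(k-1)$-WL and hence the $(k-1,k-1)$-LWL subsume the $(k,s)$-LWL at degree four. So the bound $8$ in Theorem 1 cannot be replaced by $4$.

### 3.2 Proofs of Theorems 1 and 3

We begin with the containments. Those for $s=k$ are known in substance (see Section 1.1), and we include proofs for completeness.

**Lemma 5.** The failure set of two non-isomorphic graphs is downward closed and finite.

*Proof.* For downward closure, we check the four kinds of arrows in Figure 1.

*The $(k,s+1)$-LWL subsumes the $(k,s)$-LWL.* The atomic type determines whether a tuple is a $(k,s)$-tuple. By induction, the colors of the first algorithm determine those of the second.

*The $(k+1,s)$-LWL subsumes the $(k,s)$-LWL.* Suppose the former fails. Put $\mathbf v^+=(\mathbf v,v_k)$, and let $Z$ relate $\mathbf v$ and $\mathbf w$ if $\mathbf v^+$ and $\mathbf w^+$ have the same stable color. The conditions of Observation 1 are immediate except for $j=k$.

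For $x\in\delta(v_k)$, the tuple $\mathbf u=(v_1,\dots,v_{k-1},x,v_k)$ lies in $N_k(\mathbf v^+)$. Its atomic type determines whether $\phi_k(\mathbf v,x)$ is a $(k,s)$-tuple. If so, $\phi_k(\mathbf v,x)^+$ is the only member of $N_{k+1}(\mathbf u)$ whose last two entries agree. Its stable color is therefore determined by that of $\mathbf u$, which gives the required bijection.

*The $(k+1)$-WL subsumes the $(k,k)$-LWL.* Let $Z$ relate $\mathbf v$ and $\mathbf w$ if $\mathbf v\mapsto\mathbf w$ belongs to the system given by Fact A, and apply Observation 1.

*The $(m,m)$-LWL subsumes the $m$-WL.* First let $\mathbf v,\mathbf w$ be tuples of equal stable $(m,m)$-LWL color in two connected graphs, and fix $j$. Give each node $x$ the color of $\phi_j(\mathbf v,x)$ or $\phi_j(\mathbf w,x)$, according to its graph. The number $e_{cd}$ of $d$-colored neighbors of a $c$-colored node depends only on $c$ and $d$. By connectivity, both graphs use the same colors, and the equations $n_ce_{cd}=n_de_{dc}$ determine the class sizes $n_c$ up to a common factor. For $i\ne j$, the color of $v_i$ occurs exactly once in each graph. Hence the class sizes agree.

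By induction, $\mathbf v$ and $\mathbf w$ have the same $m$-WL color in every round. Replacing their entries one at a time shows that the two graphs have the same $m$-WL histograms.

In an arbitrary graph $G$, the stable color of $(x,\dots,x)$ therefore determines the component $G_x$ of $x$ up to $m$-WL equivalence. For connected $F$, we have $\hom(F,G)=\sum_x\hom(F,G_x)/|V(G_x)|$. Fact B now gives the containment.

*Finiteness.* Suppose two graphs with at most $n$ nodes have the same initial $(n,1)$-LWL histogram. They then contain equally many induced copies of each connected graph. A largest such graph that occurs is a component of both. Deleting it and repeating shows that the graphs are isomorphic. So the failure set of a non-isomorphic pair contains only indices with $k<n$. ∎

#### 3.2.1 Parity graphs

A *block* consists of a connected graph $\Gamma$ of maximum degree at most $3$, a node $c$ of degree $2$ in $\Gamma$, called the *port*, and a supergraph $B$ of $\Gamma$. Nodes of degree $3$ in $\Gamma$ are *branch nodes*. Each node $b$ of $B$ outside $\Gamma$ is a *probe* and has a designated neighbor $\alpha(b)\in V(\Gamma)$, its *anchor*. We put $\alpha(b)=b$ on $V(\Gamma)$. Probes occur only in the proof of Theorem 4(2). The edges of $\Gamma$ will carry parity constraints. The other edges of $B$ serve to make tuples connected.

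*Construction of $G$ and $H$.* Take disjoint blocks $(\Gamma_i,c_i,B_i)$, $i\in[N]$. Form $B^*$ from the union of the $B_i$ by adding a path $h_1\dots h_N$ of *hubs* and the edges $h_ic_i$. For $b\in V(B_i)$, let $E_b$ be the set of edges of $\Gamma_i$ at $\alpha(b)$. For a hub $b$, let $E_b=\emptyset$.

- The nodes of $G$ are the pairs $(b,a)$ with $b\in V(B^*)$ and $a\in\mathbb F_2^{E_b}$ of even weight.
- The nodes of $H$ are defined likewise, except that $a$ has odd weight when $\alpha(b)$ is a port.
- In both graphs, $(b,a)$ and $(b',a')$ are adjacent if $bb'\in E(B^*)$ and $a,a'$ agree on $E_b\cap E_{b'}$.

The projection $\pi(b,a)=b$ is a homomorphism, and we say that $(b,a)$ lies *over* $b$.

Both graphs are connected. A node over a probe has a neighbor over its anchor. A path in $\Gamma_i$ ending at $c_i$ lifts from any starting node, since every later node of the path has degree at least $2$. Finally, all nodes over $c_i$ are adjacent to the single node over $h_i$.

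For $bb'\in E(B^*)$, a node over $b$ has at most the following number of neighbors over $b'$.

| Case | Bound |
|---|---|
| $b'$ is a hub, or $bb'$ joins a probe and its anchor | $1$ |
| $bb'$ is an edge of some $\Gamma_i$ | $2$ if $b'$ is a branch node, otherwise $1$ |
| all other cases | $4$ if $\alpha(b')$ is a branch node, otherwise $2$ |

The *degree* of a block is the largest degree of a node over it. Nodes over hubs have degree at most $4$, and degree $2$ if $N=1$.

A *lift* of a homomorphism $\psi\colon F\to B^*$ is a homomorphism $\tilde\psi$ into $G$ or $H$ with $\pi\tilde\psi=\psi$. A connected graph $F$ is a *witness* for a block if some homomorphism $F\to B$ has no lift to $H$. This holds whenever $F\supseteq\Gamma$ and the homomorphism is the identity on $\Gamma$. Indeed, a lift would select a set of edges of $\Gamma$ with exactly one node of odd degree.

**Lemma 6.** If $F$ is a witness for one of the blocks, then $\hom(F,G)>\hom(F,H)$.

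*Proof.* Fix $\psi\colon F\to B^*$. Its lifts to $G$ are the solutions of a homogeneous linear system over $\mathbb F_2$. Its lifts to $H$ are the solutions of a system with the same coefficient matrix. So the first number is positive, and the second equals the first or is zero. Sum over $\psi$. ∎

To evaluate such counts, we move $k$ pebbles through $F$. A *position* is a pair $(\mathbf a,U)$ with $\mathbf a\in V(F)^k_s$ and $U\subseteq V(F)\setminus\operatorname{set}(\mathbf a)$, such that all neighbors of $U$ lie in $U\cup\operatorname{set}(\mathbf a)$. A position is *cleared* if this follows from finitely many applications of these rules.

- *Stop.* Every position $(\mathbf a,\emptyset)$ is cleared.
- *Split.* If $(\mathbf a,U_1)$ and $(\mathbf a,U_2)$ are cleared and $U_1\cap U_2=\emptyset$, then $(\mathbf a,U_1\cup U_2)$ is cleared.
- *Move.* A position $(\mathbf a,U)$ is cleared if $(\phi_j(\mathbf a,b),U\setminus\{b\})$ is a cleared position for some $j$ and some neighbor $b\in U\cup\operatorname{set}(\mathbf a)$ of $a_j$.

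Thus a pebble may vacate a node only if that node has no neighbor in $U$ afterwards. We call $F$ *$(k,s)$-sweepable* if some position $(\mathbf a,V(F)\setminus\operatorname{set}(\mathbf a))$ is cleared.

**Lemma 7.** If $F$ is $(k,s)$-sweepable, then the stable $(k,s)$-LWL histogram of any graph $G$ determines $\hom(F,G)$.

*Proof.* Let $h_{\mathbf a,U}(\mathbf v)$ count the homomorphisms $F[\operatorname{set}(\mathbf a)\cup U]\to G$ that send $\mathbf a$ to $\mathbf v$. It is zero unless $\mathbf v\in V(G)^k_s$. We show that, for cleared positions, it is determined by the stable color of $\mathbf v$.

For $U=\emptyset$, it depends only on the atomic type. In a split, no edge joins $U_1$ to $U_2$, so the two counts multiply. For a move, put $\mathbf a'=\phi_j(\mathbf a,b)$. Every edge of $F[\operatorname{set}(\mathbf a)\cup U]$ other than $a_jb$ lies within $\operatorname{set}(\mathbf a)$ or within $\operatorname{set}(\mathbf a')\cup U$. Summing over the image of $b$ gives

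$$h_{\mathbf a,U}(\mathbf v)=h_{\mathbf a,\emptyset}(\mathbf v)\sum_{\mathbf u\in N_j(\mathbf v)}h_{\mathbf a',U\setminus\{b\}}(\mathbf u).$$

By induction and stability, the color of $\mathbf v$ determines the right-hand side. Finally, take $U=V(F)\setminus\operatorname{set}(\mathbf a)$ and sum over $\mathbf v$. ∎

We now turn to indistinguishability. An *$m$-haven* of a block assigns a component $\beta(X)$ of $\Gamma-X$ to each $X\subseteq V(\Gamma)$ with $|X|\le m$, such that $\beta(X)\subseteq\beta(Y)$ whenever $Y\subseteq X$.

Call two sets *consecutive* if each has at most one element outside the other. A *$(k,s)$-shelter* of a block without probes assigns a component $\beta(X)$ of $\Gamma-X$ to each $(k,s)$-set $X$ of $B$, such that $\beta(X)\cap\beta(X')\ne\emptyset$ for consecutive $X,X'$.

Both notions restrict to smaller parameters. Moreover, in a block without probes, a $k$-haven yields a $(k',s')$-shelter for all $k'<k$, because $\beta(X\cup X')\subseteq\beta(X)\cap\beta(X')$.

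**Lemma 8.** If every block has an $m$-haven, then the $m$-WL does not distinguish $G$ and $H$. If every block has a $(k,s)$-shelter, then neither the $(k,s)$-LWL nor the $(k,s)$-LWL$^+$ distinguishes them.

*Proof.* Let $\beta_i$ be the given havens or shelters. For $X\subseteq V(B^*)$, put $X_i=\alpha(X\cap V(B_i))$. View a set $z$ of edges of $\bigcup_i\Gamma_i$ as a vector over $\mathbb F_2$. Say that $z$ *fits* $X$ if, for each $i$, the nodes of $\Gamma_i$ with odd degree in $z$ form the set $\{c_i\}\triangle\{t_i\}$ for some $t_i\in\beta_i(X_i)$. Such a $z$ exists whenever all $\beta_i(X_i)$ are defined, since each $\Gamma_i$ is connected.

If $z$ fits $X$, then $t_i\notin X_i$ for all $i$. Hence

$$\sigma_z(b,a)=(b,\,a+z|_{E_b})$$

is an isomorphism between the subgraphs of $G$ and $H$ induced over $X$.

We can *reroute* $z$ from $X$ to $X'$ whenever $\beta_i(X_i)$ meets $\beta_i(X'_i)$ for all $i$. For each $i$, add to $z$ a path inside $\beta_i(X_i)$ from $t_i$ to a common node. The resulting vector $z'$ fits both sets. The map $\sigma_{z'}$ is an isomorphism over $X\cup X'$, and it agrees with $\sigma_z$ over $X$.

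For havens, consider all maps $\sigma_z|_S$ with $|S|\le m$ and $z$ fitting $\pi(S)$. This family is closed under restriction. If $|S|<m$, then for each $b$, reroute $z$ from $\pi(S)$ to $\pi(S)\cup\{b\}$, and let $g=\sigma_{z'}$ over $b$. This defines the bijection required of an $m$-system, so Fact A applies.

For shelters, note that each $B_i$ is attached to the rest of $B^*$ by a single edge. So if $X$ is a $(k,s)$-set of $B^*$, then $X_i$ is a $(k,s)$-set of $B_i$. Let $Z$ consist of the pairs $(\mathbf v,\sigma_z(\mathbf v))$ with $\mathbf v\in V(G)^k_s$ and $z$ fitting $\operatorname{set}(\pi\mathbf v)$. Choosing one $z$ for each $(k,s)$-tuple of $B^*$ gives a bijection $V(G)^k_s\to V(H)^k_s$ inside $Z$.

Fix $(\mathbf v,\mathbf w)\in Z$ and $j$. For each $b$ such that $\phi_j(\pi\mathbf v,b)$ is a $(k,s)$-tuple, reroute $z$ to its set of entries, and let $g=\sigma_{z'}$ over $b$. Other nodes $b$ contribute no $(k,s)$-tuples in either graph. The tuples $(\mathbf v,x)$ and $(\mathbf w,g(x))$ have the same atomic type. Hence $\phi_j(\mathbf v,x)\mapsto\phi_j(\mathbf w,g(x))$ is a bijection between all $(k,s)$-tuples of these two forms. It lies in $Z$ and maps $N_j(\mathbf v)$ onto $N_j(\mathbf w)$. By induction, related tuples have equal colors in every round of both algorithms. ∎

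#### 3.2.2 Three families of blocks

*The wall $W(k,s,L)$.* Let $2\le k\le L$ and $s\le k$, with $(k,s)\ne(2,1)$. Put $\omega=3k+1$ and $r=k-s+1$. The graph $\Gamma$ has $k$ disjoint paths, called *strands*,

$$S_i=(i,0),(i,1),\dots,(i,2L\omega-1),\qquad i\in[k].$$

The second coordinate is the *level*. For $0\le\ell<2L$ and $i\in[k-1]$, add a *rung* at level $j=\ell\omega+3i$:

- if $s=1$, the rung is an edge from $(i,j)$ to $(i+1,j)$;
- if $s\ge2$, it is a path of length $2L$ from $(i,j)$ to $(k,j)$, with new inner nodes.

*Column* $\ell$ consists of the strand nodes and rungs at levels $\ell\omega,\dots,\ell\omega+3k$. The $2L$ columns are disjoint and connected in $\Gamma$, and each meets every strand.

Obtain $B$ from $\Gamma$ by adding the missing edges of the *helix*, which is the path

$$(1,0),(2,0),\dots,(r,0),(1,1),(2,1),\dots,(r,1),(1,2),\dots,(r,2L\omega-1).$$

For $s=k$, no edge is added. The port is the node $(1,1)$.

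**Lemma 9.** The wall $W(k,s,L)$ has a $(k,s)$-sweepable witness and a $k$-haven. If $s\ge2$, it has an $(L,s-1)$-shelter. Its degree is at most $8$, and at most $3$ if $s=k$.

*Proof. Witness.* We sweep $B$ itself, starting with pebble $i$ on $(i,0)$. Suppose that all pebbles are at level $j$, and that $U$ consists of the strand nodes above level $j$ and the inner rung nodes at levels at least $j$. If level $j$ has a rung with inner nodes, split these off and clear them by walking pebble $k$ along the rung. For the rest, move pebbles $1,\dots,k$ to level $j+1$, in this order.

The first $r$ pebbles always occupy consecutive nodes of the helix. So the pebbles induce at most $1+k-r=s$ components. When a pebble vacates a node, its strand successor and its helix successor, if any, are pebbled. Its other neighbors have already left $U$. Hence all moves are valid.

*Haven.* Let $|X|\le L$, so that $X$ misses a column. If $X$ misses a strand, let $\beta(X)$ be the component of $\Gamma-X$ containing that strand. It contains every column missed by $X$, so it does not depend on the choice of strand.

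If $|X|\le k$ and $X$ meets every strand, then $|X|=k$. In this case let $\beta(X)$ be the component containing the first column missed by $X$.

For $Y\subsetneq X$ with $|X|\le k$, the set $Y$ misses a strand. So $\beta(Y)$ contains every column missed by $X$, and therefore contains $\beta(X)$.

*Shelter.* The $s$ sets $S_1\cup\dots\cup S_r,\ S_{r+1},\dots,S_k$ have pairwise distance at least $2L$ in $B$. Each component of an $(L,s-1)$-set $X$ meets at most one of them. So $X$ misses a strand, and we define $\beta(X)$ as above. Two consecutive sets together have at most $L+1<2L$ nodes. They miss a common column, which lies in both components.

*Degree.* Levels with rungs are at least $3$ apart, and the two ends of a rung have no common neighbor. The latter is clear for $s\ge2$. For $s=1$, the graph $B$ joins nodes at distance $1$ or $k\ge3$ along the helix, so it has no triangle. Hence every node has at most one branch neighbor.

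By the table, two strand edges and two helix edges contribute at most $1+1+2+2=6$ when they lead to non-branch nodes. At a non-branch node, a branch neighbor adds at most $2$. At a branch node, the rung either replaces a helix edge and contributes $2$, or it is long and adds $1$. The port has no branch neighbor, and its hub adds $1$. All these totals are at most $8$. Nodes off the helix, and all nodes when $s=k$, have total at most $3$. ∎

*The lens block $\Lambda(s,d)$.* Let $s\ge2$, $d\ge1$, and $L=d+s$. Start from $W(s,s,L)$, and let $p=(1,L\omega-1)$ and $q=(1,L\omega)$. Replace the edge $pq$ by two internally disjoint paths: a *short path* of length $d$ and a *long path* of length $2L$. These form the *lens*. Put $B=\Gamma$.

**Lemma 10.** The block $\Lambda(s,d)$ has a witness of treewidth at most $s$ and a $(d+s,s)$-sweepable witness. It has an $s$-haven and a $(d+s-1,s)$-shelter. Its degree is at most $4$.

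*Proof. Degree and haven.* The only branch nodes that can be at distance less than $3$ are $p$ and $q$, so the table gives degree at most $4$. The haven is that of Lemma 9, with $S_1$ routed along the short path.

*Treewidth.* Replace each rung and the lens by a single edge. The sweep of Lemma 9 gives a path decomposition of the resulting graph, whose bags are the $s+1$ nodes pebbled just before or after a move. Replacing an edge by parallel paths cannot raise the treewidth above $\max\{s,2\}=s$. So $\Gamma$ is the first witness.

*Sweep.* Let $F$ be $B$ together with a *handle*: a path from $(s,L\omega-1)$ to $q$ with new inner nodes, as long as some path between these nodes in $B$. Mapping the handle onto that path shows that $F$ is a witness.

Sweep as in Lemma 9, but with $d+1$ pebbles on $S_1$, which cross each edge one after another. Once all pebbles are at level $L\omega-1$, spread these $d+1$ pebbles over the short path. Split off the inner nodes of the handle and of the long path.

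To clear that part, walk the pebble on $S_s$ to the last inner node of the handle. It is now adjacent to $q$, so at most $s-1$ components remain. The pebble on $p$ can therefore walk along the long path. To clear the other part, gather the $d+1$ pebbles on $q$, starting from $p$, and resume the sweep.

*Shelter.* Let $P$ and $Q$ be the halves of the original strand $S_1$ that contain $p$ and $q$. Call $P,Q,S_2,\dots,S_s$ the *bands*. Let $X$ be a $(d+s-1,s)$-set. Since $|X|<L$ and each band meets at least $L$ columns,

$$\text{every band meets a column that } X \text{ misses.}\tag{$*$}$$

We claim that $X$ misses a band, and that all bands it misses lie in one component of $\Gamma-X$. This component will be $\beta(X)$.

If $X$ misses some $S_i$ with $i\ge2$, then the component containing $S_i$ contains all missed columns. By $(*)$, it contains all missed bands.

Otherwise, call $X$ *tight*. Because the rungs have length $2L$, there are $s-1$ distinct components of $X$ that meet $S_2,\dots,S_s$, and none of them meets $P$, $Q$, or the lens. The rest of $X$ is an empty or connected set $Y$ with at most $d$ nodes. As $P$ and $Q$ have distance $d$, the set $Y$ misses one of them. If it misses both, it also misses one of the two lens paths, which then joins $P$ to $Q$. This proves the claim.

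Now take two $(d+s-1,s)$-sets $X,X'$. If one of them, say $X$, is not tight, then by $(*)$ a band in $\beta(X')$ meets a column in $\beta(X)$. If they miss a common band, we are also done.

In the remaining case, both are tight, and by symmetry $X$ meets $P$ but not $Q$, while $X'$ meets $Q$ but not $P$. The connected set $Y\subseteq X$ meets $P$, avoids $q$, and has fewer than $L$ nodes. So it avoids the half of the long path from its midpoint to $q$, and the midpoint lies in $\beta(X)$. Symmetrically, it lies in $\beta(X')$. ∎

*The cycle block $O(k)$.* For $k\ge2$, let $B=\Gamma$ be a cycle $b_1\dots b_{k+1}$, with any node as port.

**Lemma 11.** The block $O(k)$ has degree $3$, a $(k,1)$-sweepable witness, and a $(k-1,1)$-shelter. The block $O(2)$ has a $2$-haven.

*Proof.* The degree follows from the table. To sweep $B$, place pebbles on $b_1,\dots,b_k$ and move the last one to $b_{k+1}$. For the shelter and the haven, let $\beta(X)$ be the complement of $X$, which is connected in both cases. Two consecutive $(k-1,1)$-sets cover at most $k$ nodes, so their complements meet. ∎

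#### 3.2.3 Assembling the blocks

*Proof of Theorem 1.* Necessity is Lemma 5. For $D=\emptyset$, take $K_1$ and $K_2$. Now let $D$ be nonempty, finite, and downward closed, so that $(1,1)\in D$. Since $(L,1)\notin D$, every minimal element $(k,s)$ of $\mathcal A\setminus D$ has $k\le L$, and there is at most one for each $k$. For each minimal element, choose the block

$$\begin{cases}O(2)&\text{if }(k,s)=(2,1),\\ \Lambda(k,L)&\text{if }s=k+1,\\ W(k,s,L)&\text{otherwise.}\end{cases}$$

By Lemmas 7 and 9–11 and Fact B, this block has

- (i) a witness whose homomorphism count is determined by the algorithm with index $(k,s)$;
- (ii) a $k$-haven;
- (iii) an $(L,s-1)$-shelter, if $s\ge2$.

Construct $G$ and $H$ from these blocks. They are connected and have maximum degree at most $8$. Each block has $O(L^3)$ nodes, so the graphs have $O(L^4)$ nodes.

By (i) and Lemma 6, every minimal element of $\mathcal A\setminus D$ distinguishes $G$ and $H$. By Lemma 5, so does every element of $\mathcal A\setminus D$.

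Conversely, let $(k',s')\in D$. For each minimal element $(k,s)$, we have $k'<k$ or $s'<s$.

If $s'\le k'$, then every block has a $(k',s')$-shelter, by (ii) in the first case and by (iii) in the second. By Lemma 8, the $(k',s')$-LWL and the $(k',s')$-LWL$^+$ both fail.

If $s'=k'+1$, then either case gives $k'<k$, since $s\le k+1$. So every block has a $(k'+1)$-haven, and the $(k'+1)$-WL fails by Lemma 8.

Finally, each $(k,s)$-LWL$^+$ refines the $(k,s)$-LWL, so it succeeds outside $D$. ∎

*Proof of Theorem 3.* The containments follow from Lemma 5. For strictness, construct $G$ and $H$ from a single block and apply Lemmas 6–8.

To separate $(k+1,s)$ from $(k,s)$, use $O(k+1)$ if $s=1$, and $\Lambda(s,k-s+1)$ if $s\ge2$. Each has a $(k+1,s)$-sweepable witness, a $(k,s)$-shelter, and degree at most $4$.

To separate $(k,s+1)$ from $(k,s)$, use $W(s+1,s+1,k)$. It has a $(k,s)$-shelter and degree at most $3$, and already the $(s+1,s+1)$-LWL distinguishes its two graphs. ∎

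### 3.3 Proof of Theorem 4

For the first part, let $G$ and $H$ have maximum degree at most $4$, and let $m\ge10$. Call a partial map between two graphs *winning* if it belongs to some $m$-system. Winning maps are closed under restriction, inversion, and composition. They include the restrictions of automorphisms to at most $m$ nodes.

Let $u\in W\subseteq V(H)$. A node $y$ is a *substitute* for $u$ in $W$ if the map that fixes $W\setminus\{u\}$ and sends $u$ to $y$ is winning. It is *proper* if $y\ne u$. A proper substitute lies outside $W$ and has the same neighbors in $W\setminus\{u\}$ as $u$. We call $u$ *redundant* in $W$ if $\delta(y)=\delta(u)$ for all its substitutes $y$.

**Lemma 12.** Every connected set $W$ of nine nodes of $H$ contains a redundant node.

*Proof.* We may assume that every $x\in W$ has a proper substitute $x'$, since otherwise $x$ is redundant. This property passes to the image of $W$ under any winning map from $H$ to $H$. Indeed, as $m\ge10$, the map extends to $x'$, and the image of $x'$ is a proper substitute for the image of $x$.

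Suppose some $u\in W$ has three neighbors $a,b,c\in W$. The nodes $a',b',c'$ lie outside $W$ and are adjacent to $u$, so they all equal one node $y$. A node of $W\setminus\{a,b,c\}$ adjacent to one of $a,b,c$ is then adjacent to all of $a,b,c,y$, and hence to nothing else. There are at most four such nodes. As $W$ is connected, $|W|\le7$, a contradiction.

Thus $W$ induces a path or a cycle, with nodes $v_{-4},\dots,v_4$ in order. For $|i|\le2$, the node $v'_{i+1}$ is adjacent to $v_{i+2}$, while $v'_{i-1}$ is not. These two substitutes therefore differ, and

$$\delta(v_i)=\{v_{i-1},v'_{i-1},v_{i+1},v'_{i+1}\}.$$

Let $y$ be any substitute for $v_0$. The same argument applies to $W'=(W\setminus\{v_0\})\cup\{y\}$. It gives $\delta(y)=\{v_{-1},v''_{-1},v_1,v''_1\}$, where $v''_{\pm1}$ are proper substitutes for $v_{\pm1}$ in $W'$.

Now $v''_1$ lies in $\delta(v_2)=\{v_1,v'_1,v_3,v'_3\}$. It differs from $v_1$, and, unlike $v_3$ and $v'_3$, it is not adjacent to $v_4$. So $v''_1=v'_1$, and symmetrically $v''_{-1}=v'_{-1}$. Hence $\delta(y)=\delta(v_0)$. ∎

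*Proof of Theorem 4(1).* Put $\mu=(160k+8s)/161$. Then $\mu\ge s$ and $m\ge\mu+9\ge10$. Suppose that the $m$-WL does not distinguish $G$ and $H$, so that the empty map is winning.

A *certificate* for an injection $f\colon S\to V(H)$, where $S\subseteq V(G)$, consists of disjoint connected nine-element sets $W_1,\dots,W_t\subseteq S$ and nodes $u_i\in W_i$ such that

- $f|_{W_i}$ is winning and $f(u_i)$ is redundant in $f(W_i)$, for each $i$;
- $f$ is winning on the *core* $S\setminus\{u_1,\dots,u_t\}$.

Call $f$ *good* if it has a certificate and $S$ is a $(k,s)$-set. We establish three properties.

*(a) Every good map has a certificate whose core has at most $\mu$ nodes.*

While $S\setminus\bigcup_iW_i$ contains a connected nine-element set, add it to the certificate. This is possible by Lemma 12, since $f$ is winning on that set.

At most $36-16=20$ edges leave a connected nine-element set. Deleting one therefore raises the number of components by at most $19$. At the end, all remaining components have at most eight nodes, so

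$$|S|\le9t+8(s+19t)=161t+8s.$$

The core thus has $|S|-t\le(160|S|+8s)/161\le\mu$ nodes.

*(b) Let $T\subseteq S$ contain the core of a certificate, with $|T|\le m$. Then $f|_T$ is winning.*

Add the missing nodes one at a time. Suppose $f|_{T'}$ is winning, where $T'$ contains the core, $|T'|<m$, and $u_i\notin T'$. Extend $f|_{T'}$ to a winning map by some $u_i\mapsto y$. Since $W_i\setminus\{u_i\}\subseteq T'$, the node $y$ is a substitute for $f(u_i)$ in $f(W_i)$. So $y$ and $f(u_i)$ have equal neighborhoods, and exchanging them is an automorphism of $H$. Neither lies in $f(T')$. Composing with this automorphism shows that $f|_{T'\cup\{u_i\}}$ is winning.

In particular, a map with a core of at most $m-2$ nodes is a partial isomorphism. By (a), this includes all good maps.

*(c) Let $f$ be good and $x\in S$. There is a bijection $g\colon\delta(x)\to\delta(f(x))$ such that each $f_y=f\cup\{y\mapsto g(y)\}$ is a partial isomorphism with a certificate. The same holds after deleting one node from the domain of $f_y$.*

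Choose a core as in (a), and let $T$ be its union with $S\cap(\delta(x)\cup\{x\})$. Then $|T|\le\mu+5<m$. By (b), $f|_T$ is winning. Let $g$ be a bijection provided for it by an $m$-system. This bijection agrees with $f$ on $T$ and maps $\delta(x)$ onto $\delta(f(x))$.

Since $f$ is a partial isomorphism, $g$ maps $\delta(x)\cap S$ onto $\delta(f(x))\cap f(S)$. So $f_y=f$ for $y\in S$, and $f_y$ is injective for $y\notin S$. In the latter case, the old certificate remains valid with $y$ added to the core. This core has at most $\mu+1$ nodes, so $f_y$ is a partial isomorphism.

A node outside all $W_i$ can simply be deleted. To delete a node of $W_i$, first use (b) to add $u_i$ to the core, and drop $W_i$ from the certificate.

Now let $Z$ relate the $(k,s)$-tuples $\mathbf v$ and $\mathbf w$ if $\mathbf v\mapsto\mathbf w$ defines a good map. Related tuples have equal atomic types. By (c) with $x=v_j$, the relation $Z$ contains a bijection $N_j(\mathbf v)\to N_j(\mathbf w)$.

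It remains to match all tuples. Fix an atomic type with at most $s$ components, and a rooted spanning forest $R$ of its graph, with one tree per component. We match the homomorphisms $R\to G$ with the homomorphisms $R\to H$ node by node. For the at most $s$ roots, use bijections from an $m$-system. For the other nodes, use (c), treating parents before children.

Every intermediate map is good. The resulting bijection therefore preserves atomic types, and it matches the tuples of the fixed type within $Z$. Observation 1 completes the proof. ∎

*Proof of Theorem 4(2).* Take $\Gamma$ and the port from $W(k,1,k)$, but omit the added helix edges. Attach a probe to each node $(i,j)$ whose level $j$ has no rung. Join the probes into a path, ordered first by $j$ and then by $i$. Let $B$ be the resulting graph, and construct $G$ and $H$ from this single block.

No probe is anchored at a branch node. By the table, nodes over probes have degree at most $1+2+2=5$, and all other nodes have degree at most $4$. The $k$-haven of Lemma 9 depends only on $\Gamma$. So the $k$-WL fails by Lemma 8.

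Obtain $F$ from $B$ by splitting the anchor of each probe into two copies, both adjacent to the probe. One copy keeps the strand edge to the lower level, if there is one, and the other keeps the edge to the higher level. Identifying the copies gives a homomorphism $F\to B$. A node over a probe has only one neighbor over its anchor, so any lift sends both copies to the same node. A lift to $H$ would thus lift the identity on $\Gamma$, which is impossible. Hence $F$ is a witness.

Delete the probes from $F$. Each remaining component is a path with at most three nodes, or two such paths joined by a rung. It therefore has at most six nodes, and its neighbors lie among $k+2$ consecutive probes.

To sweep $F$, pebble the first $k+2$ probes and keep six spare pebbles on them. Split off each component whose neighbors all lie in the pebbled window, and clear it by walking spare pebbles onto all its nodes. For the rest, move a spare pebble to the next probe, move the pebbles on the first probe of the window forward, and repeat. Every component adjacent to a probe is split off before that probe is vacated, and the pebbled set stays connected. So $F$ is $(k+8,1)$-sweepable, and Lemmas 6 and 7 apply. ∎

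## 4 Consequences for SpeqNets

Morris et al. (2022, Section 4) show that a $(k,s)$-SpeqNet distinguishes no more than the $(k,s)$-LWL, and that suitable weights attain this power on given inputs. Theorem 1 and Corollary 2 therefore also describe these architectures.

Two consequences bear on the choice of parameters. First, for every $m\ge3$, an $(m,1)$-SpeqNet separates some connected graphs of maximum degree at most eight that the $m$-WL cannot separate. It does so with $O(n)$ tuples for fixed $m$. Second, for $s\ge2$, no value of $k$ lets a $(k,s)$-SpeqNet subsume the $(s+1)$-WL. For example, matching the $3$-WL requires $s\ge3$, and hence cubically many tuples, even on graphs of bounded degree.

## 5 Conclusion

We determined all failure sets of the $(k,s)$-LWL and $m$-WL algorithms. Apart from eventual success as $k$ grows, monotonicity in the two indices is the only constraint, and every permitted pattern occurs on connected graphs of maximum degree at most eight. The least degree bound for which this holds lies between five and eight. Its exact value remains open.
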